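# Minimax Learning on Connected Networks via Sparsely Sampled Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat flow penalty of Ghosh and Mukherjee is evaluated by running $B$ random walks from each of the $p$ variables of a network. We ask how large $B$ should be, and find that a more accurate evaluation can give a much worse estimator. Consider signals supported on at most $s$ vertices, from which at most $r$ units of heat escape. On every graph, and for all $B$ up to the spread of the heat kernel, the worst-case error from $n$ observations is of order $\sigma^2(s+rB+pe^{-\Theta(B)})/n$, until it reaches the trivial level. With $B\asymp\log(ep/r)$ this is the minimax rate for the class. In particular, on any regular graph of degree at least $C\log p$, a convex program built from $O(p\log p)$ steps of random walk is minimax for supports of given size and conductance. The exact penalty, by contrast, does no better than the unstructured rate $\sigma^2\min(1,p/n)$ on any connected graph, for every sufficiently strong sparse signal and every tuning parameter.

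## 1 Introduction

### 1.1 Background

Estimating $s$ non-zero regression coefficients among $p$ takes about $s\log(p/s)$ observations. The logarithm is the price of locating the support, and it disappears when the support is a union of large known groups. Often the groups are unknown, and the statistician has only a network in which related variables tend to be adjacent.

Ghosh and Mukherjee (2025) proposed to use such a network without clustering it. They diffuse the squared coefficients along the network and sum the square roots of the result. The diffusion is simulated once, by $B$ random walks from each vertex, and the endpoints are reused throughout the optimisation.

### 1.2 Groups that leak

Their theorems concern the exact diffusion on a graph whose connected components are the groups. The number $B$ enters their analysis only through the running time. In an appendix they argue informally that the method should also tolerate rare edges between groups.

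Real networks have such edges, so some walks end in the wrong group. How many walks should one then run? The usual Monte Carlo answer is as many as one can afford. We show that this answer is wrong.

### 1.3 Our contributions

We treat the sampled penalty as a regulariser in its own right, on an arbitrary weighted graph.

1. We determine how its worst-case error depends on $B$ (Theorems 1 and 2). The error first falls exponentially and then grows linearly.
2. At the best $B$, the estimator is minimax among all procedures (Theorem 3). With $B\asymp\log p$, one draw of the walks serves all supports simultaneously.
3. The exact penalty loses the benefit of sparsity on every connected graph (Theorem 4). This happens even in the block model regime for which it was recommended (Section 5.2).

On a connected network, therefore, the sparse rates are due to the sampling.

## 2 The group lasso and its relatives

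The group lasso (Yuan and Lin, 2006) improves on the lasso when the support is a union of known disjoint groups (Huang and Zhang, 2010; Lounici et al., 2011). Bühlmann et al. (2013) estimate the groups first. We do not assume that any partition is compatible with the support.

Both the exact and the sampled heat flow penalties belong to the sums of weighted Euclidean norms studied by Jenatton, Audibert and Bach (2011), whose zero patterns are unions of groups. Qi and Li (2024) give error bounds for overlapping groups. With equal weights, these charge each active group its size plus the logarithm of the number of groups. Here at least about $s$ groups are active, so those bounds cannot improve on $s\log p$. Our bound charges a constant per active group. Rao, Recht and Nowak (2011) treat a different penalty, the latent group lasso, for supports covered by a few given groups. A diffusion version of the exclusive lasso appears in arXiv:2612.13151.

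Graph-structured sparsity has mostly been modelled by connectivity. For supports with $g$ components in a graph of degree $d$, about $s\log d+g\log p$ observations suffice (Huang, Zhang and Metaxas, 2011; Hegde, Indyk and Schmidt, 2015). Barik, Honorio and Tawarmalani (2017) give matching lower bounds for that model. When $d$ is a power of $p$, this is the lasso rate. We constrain the cut of the support and obtain a rate free of $\log d$. We know of no earlier polynomial-time estimator shown to attain it.

Our upper bounds use the Gaussian width method (Gordon, 1988; Chandrasekaran et al., 2012). The proof of Theorem 2 follows the idea of Bellec (2018) that a penalty strong enough to suppress noise must bias large signals. Lemma 8 uses the fingerprint argument of Kleitman and Winston (1982) and Sapozhenko (1987), followed by a union bound as in the cut sampling of Benczúr and Karger (1996).

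## 3 Laplacian geometry and the sampled heat flow penalty

Let $G$ be a weighted graph on $[p]$, $p\ge2$, with Laplacian $L$. Fix $t>0$ and put $P=e^{-tL}$. This matrix is symmetric and doubly stochastic. Write $P(i,S)=\sum_{j\in S}P_{ij}$.

For $i\in[p]$ and $1\le b\le B$, draw $H_{ib}$ independently from the $i$-th row of $P$. This is the position at time $t$ of a random walk started at $i$. The sampled and exact penalties are
$$
\Lambda_{t,B}(\beta)=\sum_{i=1}^p\Big(\frac1B\sum_{b=1}^B\beta_{H_{ib}}^2\Big)^{1/2},
\qquad
\Lambda_{t,\infty}(\beta)=\sum_{i=1}^p\Big(\sum_{j=1}^pP_{ij}\beta_j^2\Big)^{1/2}.
$$
Ghosh and Mukherjee describe the penalty as non-convex. However, every summand is a Euclidean seminorm, so both penalties are convex.

Three quantities govern our results. The **leakage** and the **catchment** of $S\subseteq[p]$ are
$$
\ell(S)=\sum_{i\notin S}P(i,S),\qquad h_B(S)=\sum_{i=1}^p\min\{1,BP(i,S)\}.
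$$
Since $\sum_iP(i,S)=|S|$, we have
$$
\ell(S)\le|S|,\qquad |S|\le h_B(S)\le|S|+B\,\ell(S). \tag{1}
$$
The **spread** $M$ is the largest number such that
$$
\sum_{i=1}^p\min\{P_{ij},1/M\}\ge\tfrac12\qquad\text{for every }j. \tag{2}
$$
Roughly, half of the heat from each vertex is shared among $M$ or more vertices. Inequality (2) remains true with any smaller number in place of $M$.

### 3.1 Intuition behind the role of $B$

This subsection is heuristic. The endpoints $H_i=\{H_{i1},\dots,H_{iB}\}$ form a group of variables, and a group that misses the support can shrink all its members to zero. A variable lying in few groups is poorly protected from noise, and there are about $pe^{-\Theta(B)}$ such variables.

On the other hand, a single walk that lands in the support activates its whole group, at the cost of up to one degree of freedom. About $h_B(S)$ groups are activated. For the exact kernel on a connected graph, all of them are.

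## 4 Theoretical guarantees

We observe $y=X\beta^*+\varepsilon$. The $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors with $\kappa^{-1}I_p\preceq\Sigma\preceq I_p$, and $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. The graph is fixed, and $X$, $\varepsilon$ and the walks are independent. Let $\hat\beta$ be any minimiser of
$$
\frac1{2n}\|y-X\beta\|^2+\lambda\Lambda_{t,B}(\beta). \tag{3}
$$
This is a second-order cone program. Our results concern its exact minimisers. We measure prediction and estimation error together:
$$
\mathrm{Err}=\frac1n\|X(\hat\beta-\beta^*)\|^2+\|\hat\beta-\beta^*\|^2.
$$
Throughout, $\|\cdot\|$ is the Euclidean norm, and $C,c>0$ are absolute constants.

**Theorem 1 (Upper bound).** *Let $1\le B\le M$ and $\lambda\ge256\sigma/\sqrt n$.*

*(a) Let $\beta^*$ be supported on $S\neq\emptyset$, put $D=h_B(S)+pe^{-B/8}$, and let $\eta\in(0,1)$. If $n\ge C\kappa D/\eta$, then with probability at least $1-\eta-2e^{-n/32}$,*
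$$
\mathrm{Err}\le C\kappa^2\lambda^2D/\eta .
$$

*(b) Suppose also that $B\ge16\log(2p)$. With probability at least $1-1/p-2e^{-n/32}$,*
$$
\mathrm{Err}\le C\kappa^2\lambda^2h_B(S)
$$
*holds simultaneously for all $S\ne\emptyset$ with $C\kappa h_B(S)\le n$ and all $\beta^*$ supported on $S$.*

The threshold for $\lambda$ contains no logarithm, and does not depend on $G$, $t$ or $B$.

For integers $1\le r\le s\le p$, define
$$
\Theta(s,r)=\{\beta:\ \operatorname{supp}\beta\subseteq S\text{ for some $S$ with }|S|\le s,\ \ell(S)\le r\}.
$$
By (1), this class contains every $r$-sparse vector. Call $(s,r)$ **admissible** if some set of size exactly $s$ has leakage at most $r$. This is no restriction, because lowering $s$ to the largest admissible value leaves the class unchanged.

By (1) and Theorem 1(a) with $\lambda=256\sigma/\sqrt n$, the error on $\Theta(s,r)$ is at most of order $\sigma^2(s+rB+pe^{-B/8})/n$. All three terms are necessary, on every graph, even if $\lambda$ is chosen by an oracle.

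**Theorem 2 (Too few and too many walks).** *Let $\Sigma=I_p$, $M\ge4$ and $B\ge1$. Let $(s,r)$ be admissible, and let $n,s\ge C$. There is $\beta^*\in\Theta(s,r)$ such that, with probability at least $0.9$, for all $\lambda\ge0$,*
$$
\mathrm{Err}\ge c\,\frac{\sigma^2}n\,\min\big\{n,\ p,\ s+r\min(B,M)+pe^{-2B}\big\}.
$$

**Theorem 3 (Minimax rate).** *Let $\Sigma=I_p$, let $(s,r)$ be admissible with $s\ge C$, and put*
$$
R^*=s+r\log(ep/r).
$$

*(a) For any estimator $\tilde\beta$ there is $\beta^*\in\Theta(s,r)$ such that $\|\tilde\beta-\beta^*\|^2\ge c\sigma^2R^*/n$ with probability at least $1/2$.*

*(b) Suppose that $B=\lceil8\log(ep/r)\rceil\le M$, $\lambda=256\sigma/\sqrt n$ and $n\ge CR^*$. For each $\beta^*\in\Theta(s,r)$, we have $\mathrm{Err}\le C\sigma^2R^*/n$ with probability at least $0.9$.*

The choice $B=\lceil16\log(2p)\rceil$ needs no knowledge of $s$ or $r$. If it does not exceed $M$, it attains the rate $s+r\log p$.

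Conversely, suppose that $B\le M$ and $R^*\ll\min(n,p)$. By Theorem 2, the minimax rate can be attained only if
$$
\log(p/R^*)\lesssim B\lesssim R^*/r .
$$
For $s\asymp r\le\sqrt p$, this forces $B\asymp\log p$.

We finally turn to $B=\infty$. If $G$ is connected, all entries of $P$ are positive, so
$$
\varpi=p\min_{i,j}P_{ij}\in(0,1].
$$

**Theorem 4 (The exact penalty).** *Let $G$ be connected, $\Sigma=I_p$ and $B=\infty$. Let $\beta^*$ be any vector with at most $p/2$ non-zero entries. With probability at least $1-Ce^{-c\min(n,p)}$, the following hold for all $\lambda>0$.*

*(a) If $\|\beta^*\|\ge\sigma/\varpi$, then $\mathrm{Err}\ge c\sigma^2\min(1,p/n)$.*

*(b) If $\|\beta^*\|\ge\sigma$ and $n\le\varpi^2p/32$, then $\|\hat\beta-\beta^*\|\ge\|\beta^*\|/6$.*

This does not contradict the theorems of Ghosh and Mukherjee, in which the groups are disconnected from each other.

## 5 Networks with a latent group structure

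### 5.1 Supports of small conductance

Write $\mathrm{cut}(S)$ for the number of edges leaving $S$.

**Corollary 5.** *Let $G$ be a simple graph with all degrees at least $d\ge16\log(2p)+1$, and take $t=1/d$. Then $M\ge d$ and $\ell(S)\le\mathrm{cut}(S)/d$. Hence, for $B=\lceil16\log(2p)\rceil$ and $\lambda=256\sigma/\sqrt n$, Theorem 1(b) gives*
$$
\mathrm{Err}\le C\kappa^2\frac{\sigma^2}n\Big(|S|+\frac{\mathrm{cut}(S)}d\log p\Big).
$$
*If $G$ is $d$-regular, Theorems 2 and 3 also hold with the condition $\ell(S)\le r$ replaced by $\mathrm{cut}(S)\le rd$, both in the class and in the definition of admissibility.*

On a regular graph, a support of conductance $\phi=\mathrm{cut}(S)/(d|S|)$ thus costs $|S|(1+\phi\log p)$. Once $\phi\lesssim1/\log p$, this is the order achieved by an oracle who knows $S$. Each walk makes one jump on average, so the penalty is built from $O(p\log p)$ neighbour queries, however dense the graph is.

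### 5.2 Block models

Divide $[p]$ into at least two blocks of size $m$. Give weight $w_1$ to edges within blocks and weight $w_0\in(0,w_1)$ to all other edges. The non-zero eigenvalues of $L$ are $\lambda_{\rm low}=w_0p$ and $\lambda_g=\lambda_{\rm low}+(w_1-w_0)m$. If $\Pi$ denotes averaging within blocks, then
$$
P=e^{-t\lambda_g}I_p+(e^{-t\lambda_{\rm low}}-e^{-t\lambda_g})\Pi+\frac{\epsilon}{p}\mathbf 1\mathbf 1^\top,
\qquad \epsilon=1-e^{-t\lambda_{\rm low}}.
$$
Hence $\varpi=\epsilon$, and $\ell(S)\le\epsilon|S|$ for unions of blocks. Also $M\ge m$ whenever $t\ge1/\lambda_g$.

Ghosh and Mukherjee recommend $1/\lambda_g\ll t\ll1/\lambda_{\rm low}$. Within this regime, take $p$ large, $m=\sqrt p$, $\epsilon=1/\log p$ and $\Sigma=I_p$. Let $\beta^*$ equal $\sigma$ on one block and zero elsewhere.

- With $B=\lceil16\log(2p)\rceil$, the error is $O(\sigma^2\sqrt p/n)$ as soon as $n\ge C\sqrt p$.
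- With the exact kernel, the error is at least $c\sigma^2\min(1,p/n)$. For $n\le p/(32\log^2p)$, the estimator does not even reach relative error below $1/6$.

## 6 Proofs

We write $\Lambda$ for the penalty in use, $\Delta=\hat\beta-\beta^*$, and $\rho=y-X\hat\beta=\varepsilon-X\Delta$. The remaining notation is as follows.

| Notation | Meaning |
|---|---|
| $H_i$ | The set of endpoints of the walks from $i$, called group $i$ |
| $N_j$ | The number of walks ending at $j$ |
| $\nu_j$ | The number of groups containing $j$ |
| $U$ | The set of $j$ with $\nu_j<B/16$ |
| $J(S)$ | The set of $i$ with $H_i\cap S\ne\emptyset$ |
| $\Lambda_J$ | The part of the sum defining $\Lambda$ indexed by $i\in J$ |
| $K(S)$ | The maximum of $\Lambda(v)^2$ over unit vectors $v$ supported on $S$ |

Each of $N_j$, $\nu_j$ and $|J(S)|$ is a sum of independent indicators, and $\mathbb EN_j=B$. We repeatedly use $\mathbb P(\chi_k^2>x)\le2^{k/2}e^{-x/4}$.

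### 6.1 Some auxiliary results

The proofs of these lemmas are in Section 6.3.

**Lemma 6.** *For every finite $B$ and every $S$,*
$$
K(S)\le4|J(S)|+\frac2B\sum_{j\in S}N_j^2\,\mathbb 1\{N_j>2B\}.
$$
*Moreover, $\mathbb E|J(S)|\le h_B(S)$ and $\mathbb EK(S)\le12h_B(S)$.*

For $g\in\mathbb R^p$ and $J\subseteq[p]$, put $W(g)=\{i:\|g_{H_i}\|^2>4B\}$ and
$$
\Gamma_J(g)=\|g_U\|^2+\frac{32}B\sum_{i\in J\cup W(g)}\|g_{H_i}\|^2,
\qquad
\gamma_J=|U|+32|J|+64pe^{-B/2}.
$$

**Lemma 7.** *Let $B\le M$. Then $\mathbb E|U|\le pe^{-B/8}$. Conditionally on the walks, the following hold for every $J$.*

*(a) For all $g,v\in\mathbb R^p$, we have $|\langle g,v\rangle|\le64\Lambda_{J^c}(v)+\sqrt{\Gamma_J(g)}\,\|v\|$.*

*(b) If $g\sim N(0,\Sigma)$, then $\mathbb E\,\Gamma_J(g)\le\gamma_J$.*

*(c) Suppose that $n\ge5$ and $64\xi+\sqrt{\gamma_J}\le\frac18\sqrt{n/\kappa}$. With probability at least $1-e^{-n/32}$, every $v$ with $\Lambda_{J^c}(v)\le\xi\|v\|$ satisfies $\|Xv\|^2\ge n\|v\|^2/(4\kappa)$.*

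**Lemma 8.** *Let $16\log(2p)\le B\le M$. For every $N>0$, at most $4e^{49N}$ sets $S$ have $h_B(S)\le N$. With probability at least $1-7e^{-B/2}$, we have $|J(S)|\le104\,h_B(S)$ for all $S$.*

**Lemma 9.** *Let $\Sigma=I_p$. Fix a unit vector $u$ and a set $T\subseteq[p]$ with $|T|\ge p/2$. With probability at least $1-Ce^{-c\min(n,p)}$, the following hold.*

*(a) $\|\varepsilon\|\le2\sigma\sqrt n$ and $\|Xu\|\le2\sqrt n$.*

*(b) Whenever $\|X\Delta\|\le\sigma\sqrt{\min(n,p)}/24$, we have $\|\rho\|\le3\sigma\sqrt n$ and $\|X_T^\top\rho\|\ge\sigma\sqrt{np}/8$.*

*(c) If $n\le p/32$, then $\|X_T^\top z\|\ge\sqrt p\,\|z\|/2$ for all $z\in\mathbb R^n$.*

### 6.2 Proofs of the main results

**Proof of Theorem 1.** Put $J=J(S)$ and $g=X^\top\varepsilon/\|\varepsilon\|$. Then $g\sim N(0,\Sigma)$, independently of the walks. We work on the event $\|\varepsilon\|\le2\sigma\sqrt n$, which fails with probability at most $e^{-n/2}$.

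Comparing the values of (3) at $\hat\beta$ and $\beta^*$ gives
$$
\frac1{2n}\|X\Delta\|^2\le\frac\lambda{128}|\langle g,\Delta\rangle|+\lambda\big(\Lambda(\beta^*)-\Lambda(\hat\beta)\big).
$$
Groups outside $J$ miss $S$, so $\Lambda_{J^c}(\hat\beta)=\Lambda_{J^c}(\Delta)$. Setting coordinates to zero cannot increase $\Lambda_J$, so
$$
\Lambda_J(\hat\beta)\ge\Lambda_J(\hat\beta_S)=\Lambda(\hat\beta_S)\ge\Lambda(\beta^*)-\sqrt{K(S)}\,\|\Delta\|.
$$
If $D'\ge\max\{K(S),\Gamma_J(g)\}$, Lemma 7(a) therefore yields
$$
\frac1{2n}\|X\Delta\|^2+\frac\lambda2\Lambda_{J^c}(\Delta)\le2\lambda\sqrt{D'}\,\|\Delta\|. \tag{4}
$$
In particular, $\Lambda_{J^c}(\Delta)\le4\sqrt{D'}\|\Delta\|$. If in addition
$$
\|X\Delta\|^2\ge n\|\Delta\|^2/(4\kappa), \tag{5}
$$
then (4) gives $\|X\Delta\|^2/n\le64\kappa\lambda^2D'$ and $\|\Delta\|^2\le256\kappa^2\lambda^2D'$. It remains to choose $D'$ and verify (5).

*Part (a).* By Lemmas 6 and 7,
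$$
\mathbb E\big[K(S)+\Gamma_J(g)+\gamma_J\big]\le(12+65+65)D.
$$
With probability at least $1-\eta$, all three quantities are thus at most $D'=142D/\eta$. Since $n\ge C\kappa D/\eta$, Lemma 7(c) applies with $\xi=4\sqrt{D'}$ and gives (5).

*Part (b).* Consider the event that $U=\emptyset$, that $\max_jN_j\le2B$, that $W(g)=\emptyset$, and that the conclusion of Lemma 8 holds. By Lemmas 7 and 8 and Chernoff bounds, it fails with probability at most
$$
pe^{-B/8}+pe^{-B/3}+pe^{-B/2}+7e^{-B/2}\le1/p.
$$
On this event, $K(S)\le4|J|$ and $\Gamma_J(g)\le128|J|$ for every $S$. We may therefore take $D'=128\cdot104\,h_B(S)$.

By Cauchy–Schwarz, $\Lambda_J(\Delta)\le\sqrt{2|J|}\,\|\Delta\|$. Together with (4), this gives $\Lambda(\Delta)\le5\sqrt{D'}\|\Delta\|$. If $n\ge C\kappa h_B(S)$, then $\Delta$ lies in the cone
$$
\{v:\Lambda(v)\le\xi\|v\|\},\qquad \xi=\sqrt{n/\kappa}\,/1024,
$$
which does not depend on $S$. Since $\gamma_\emptyset\le1$, one application of Lemma 7(c) with the empty set gives (5) for all such $S$. ∎

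**Proof of Theorem 2.** Put $b=\min(B,M,p/r)\geq1$. It suffices to prove $\mathrm{Err}\ge c\sigma^2\min(n,F)/n$, where $F$ is the largest of $s$, $rb$ and $pe^{-2B}$. Since $F\ge s$, we may assume that $F$ exceeds any given absolute constant.

We use the optimality condition
$$
X^\top\rho=n\lambda v,\qquad v\in\partial\Lambda(\hat\beta). \tag{6}
$$
As $\Lambda$ is a seminorm, $\langle v,\hat\beta\rangle=\Lambda(\hat\beta)$, and $\langle v,w\rangle\le\Lambda(w)$ for all $w$.

*Step 1: the case $F=pe^{-2B}$.* Since $M\ge4$, inequality (2) forces $P_{ij}\le3/4$ for all $i,j$. Let $Z$ be the set of vertices at which no walk ends. Then
$$
\mathbb P(j\in Z)=\prod_i(1-P_{ij})^B\ge e^{-2B}.
$$
These events are pairwise negatively correlated, because $1-x-x'\le(1-x)(1-x')$. By Chebyshev's inequality, $|Z|\ge F/2$ with probability at least $1-4/F$.

The coordinates in $Z$ are unpenalised, so $X_Z^\top\rho=0$. Hence $X\Delta$ and $\varepsilon$ have the same projection onto the column space of $X_Z$. The squared norm of this projection is distributed as $\sigma^2\chi^2_{\min(n,|Z|)}$. This proves the claim, for any $\beta^*$.

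*Step 2: a direction with a large penalty is biased.* Fix a unit vector $u$ and a number $k$ with $C\le k^2\le p$. Suppose that $\Lambda(u)\ge k$ with probability at least $0.99$. Take $\beta^*=au$ with $a=\sigma\sqrt{p/n}$.

Put $A=35$. By Lemma 6 and Markov's inequality, $K([p])\le A^2p$ with probability at least $0.99$. On that event $\|v\|\le A\sqrt p$ in (6). We also impose $\langle\varepsilon,Xu\rangle\le3\sigma\|Xu\|$ and the event of Lemma 9 with $T=[p]$. All these events hold together with probability at least $0.9$.

Suppose, for a contradiction, that
$$
\mathrm{Err}\le c_1^2\sigma^2\min(n,k^2)/n,\qquad c_1=1/(64A).
$$
Lemma 9(b) and (6) give $n\lambda\ge\sigma\sqrt n/(8A)$. Next,
$$
\langle v,\beta^*\rangle=\Lambda(\hat\beta)-\langle v,\Delta\rangle\ge\Lambda(\beta^*)-2A\sqrt p\,\|\Delta\|\ge ak(1-2Ac_1),
$$
so $\langle v,u\rangle\ge k/2$. Consequently,
$$
\frac{\sigma\sqrt n\,k}{16A}\le n\lambda\langle v,u\rangle=\langle\varepsilon-X\Delta,Xu\rangle\le6\sigma\sqrt n+2c_1\sigma k\sqrt n .
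$$
This is false for $k>192A$. Hence $\mathrm{Err}>c_1^2\sigma^2\min(n,k^2)/n$.

*Step 3: finding such directions.* For $R\subseteq[p]$, let $Y_i$ be the fraction of the walks from $i$ that end in $R$, and put $q_i=P(i,R)$. Then $\Lambda(\mathbf 1_R)=\sum_i\sqrt{Y_i}$. The terms are independent, and the variance of the sum is at most $\sum_iq_i=|R|$.

If $F=s$, take a set $R$ of size $s$ with $\ell(R)\le r$. Since $\sqrt{Y_i}\ge Y_i$, we have $\mathbb E\Lambda(\mathbf 1_R)\ge s$. By Chebyshev's inequality, Step 2 applies with $u=\mathbf 1_R/\sqrt s$ and $k=\sqrt s/2$.

If $F=rb$, Hölder's inequality and $\mathbb EY_i^2\le q_i^2+q_i/B$ give
$$
\mathbb E\sqrt{Y_i}\ge\frac{(\mathbb EY_i)^{3/2}}{(\mathbb EY_i^2)^{1/2}}\ge\frac{q_i}{\sqrt{q_i+1/B}} .
$$
Choose $R$ uniformly among the sets of size $r$. Given $j\in R$, the mean of $q_i$ is at most $P_{ij}+r/p$. By Jensen's inequality,
$$
\mathbb E_R\sum_i\frac{q_i}{\sqrt{q_i+1/B}}
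\ \ge\ \frac rp\sum_{i,j}\frac{P_{ij}}{\sqrt{P_{ij}+2/b}}
\ \ge\ \frac rp\sqrt{\frac b3}\sum_{i,j}\min\{P_{ij},1/b\}
\ \ge\ r\sqrt{\frac b{12}} .
$$
The middle inequality holds because $x/\sqrt{x+2/b}$ is increasing in $x$. The last one is (2).

Some fixed $R$ of size $r$ therefore has $\mathbb E\Lambda(\mathbf 1_R)\ge r\sqrt{b/12}$. Take $u=\mathbf 1_R/\sqrt r\in\Theta(s,r)$ and $k=\sqrt{rb/48}$. Chebyshev's inequality gives $\mathbb P(\Lambda(u)<k)\le48/F$, and Step 2 applies. ∎

**Proof of Theorem 3.** Part (b) follows from Theorem 1(a) with $\eta=1/20$, since $D\le s+rB+r\le CR^*$.

Part (a) is the standard argument for sparse vectors (Raskutti, Wainwright and Yu, 2011). Let $(k,m)$ be whichever of $(r,p)$ and $(s,s)$ has the larger value of $k\log(em/k)$. This value is at least $R^*/2$, and $\Theta(s,r)$ contains all $k$-sparse vectors on some set of $m$ coordinates.

Form $k$ disjoint blocks of $\lfloor m/k\rfloor$ of these coordinates, and choose one signed basis vector in each block. The Gilbert–Varshamov bound gives $\exp\{ck\log(em/k)\}$ such choices, any two differing in at least $k/8$ blocks.

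Scale these vectors by $\tau$, where $\tau^2=c'\sigma^2\log(em/k)/n$. Their squared distances are at least $k\tau^2/4$, and the Kullback–Leibler divergences between the corresponding laws are at most $2nk\tau^2/\sigma^2$. For small $c'$, Fano's inequality gives the claim. ∎

**Proof of Theorem 4.** Work on the event of Lemma 9, with $u=\beta^*/\|\beta^*\|$ and $T$ the complement of the support. In both parts $\|\beta^*\|\ge\sigma$. If $\|\Delta\|>\|\beta^*\|/2$, both conclusions hold. So assume $\|\Delta\|\le\|\beta^*\|/2$, which gives $\|\hat\beta\|\ge\|\beta^*\|/2$.

For every $i$,
$$
z_i:=\sum_jP_{ij}\hat\beta_j^2\ge\varpi\|\hat\beta\|^2/p>0.
$$
Hence $\Lambda$ is differentiable at $\hat\beta$, with
$$
\Lambda(\hat\beta)\ge\sqrt{\varpi p}\,\|\hat\beta\|,
\qquad
|\partial_j\Lambda(\hat\beta)|=|\hat\beta_j|\sum_i\frac{P_{ij}}{\sqrt{z_i}}\le\sqrt{\frac p\varpi}\,\frac{|\hat\beta_j|}{\|\hat\beta\|}.
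$$
By (6), $n\lambda\Lambda(\hat\beta)=\langle\rho,X\hat\beta\rangle$. This quantity is positive, so $\rho\ne0$ and $\|X\hat\beta\|\le\|y\|\le4\sqrt n\|\beta^*\|$. Since $\hat\beta_T=\Delta_T$, another use of (6) gives
$$
\|X_T^\top\rho\|
\le\frac{\|\rho\|\,\|X\hat\beta\|}{\sqrt{\varpi p}\,\|\hat\beta\|}\cdot\sqrt{\frac p\varpi}\,\frac{\|\Delta\|}{\|\hat\beta\|}
\le\frac{16\sqrt n\,\|\rho\|\,\|\Delta\|}{\varpi\|\beta^*\|}. \tag{7}
$$

For (a), suppose that $\mathrm{Err}\le\sigma^2\min(1,p/n)/400^2$. Lemma 9(b), inequality (7) and $\varpi\|\beta^*\|\ge\sigma$ give
$$
\sigma\sqrt{np}/8\le48n\|\Delta\|\le\tfrac{48}{400}\,\sigma\sqrt{np},
$$
which is false.

For (b), Lemma 9(c) and (7) give $\|\Delta\|\ge\varpi\sqrt{p/n}\,\|\beta^*\|/32\ge\|\beta^*\|/6$. ∎

**Proof of Corollary 5.** Let $d_j$ be the degree of $j$, and write $P^x=e^{-xL}$. The heat equation gives
$$
\frac{\mathrm d}{\mathrm dx}P^x_{ij}=-d_jP^x_{ij}+\sum_{k\sim j}P^x_{ik}\le1-d_jP^x_{ij}.
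$$
At $t=1/d$, it follows that $P_{ij}\le e^{-1}\mathbb 1\{i=j\}+1/d$. Thus $\sum_i\min\{P_{ij},1/d\}\ge1-e^{-1}$, and $M\ge d$. Since $I_p-e^{-tL}\preceq tL$, we also have
$$
\ell(S)=\mathbf 1_S^\top(I_p-P)\mathbf 1_S\le\mathrm{cut}(S)/d.
$$

The class defined by cuts is therefore contained in $\Theta(s,r)$, and the upper bounds carry over. The lower bounds used only that the class contains all $r$-sparse vectors and an $s$-dimensional coordinate subspace. The first property holds because $\mathrm{cut}(R)\le d|R|$ in a regular graph. The second is admissibility. ∎

### 6.3 Proofs of the auxiliary results

**Proof of Lemma 6.** Let $v$ be a unit vector supported on $S$. Write $v=v'+v''$, where $v''$ is the restriction of $v$ to the coordinates with $N_j>2B$. Only groups in $J(S)$ contribute to the penalty, so Cauchy–Schwarz gives
$$
\Lambda(v')^2\le|J(S)|\sum_j\frac{N_j}B\,(v_j')^2\le2|J(S)|.
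$$
Since $\sqrt x\le x$ for non-negative integers $x$, we have $\Lambda(e_j)\le N_j/\sqrt B$. The triangle inequality and Cauchy–Schwarz give
$$
\Lambda(v'')^2\le\frac1B\sum_{j\in S}N_j^2\,\mathbb 1\{N_j>2B\}.
$$
The first claim follows from $\Lambda(v)^2\le2\Lambda(v')^2+2\Lambda(v'')^2$.

A union bound over the walks from $i$ gives $\mathbb P(i\in J(S))\le\min\{1,BP(i,S)\}$. When $N_j>2B$, we have $N_j^2\le4(N_j-B)^2$, and $\operatorname{Var}N_j\le B$. Hence $\mathbb EK(S)\le4h_B(S)+8|S|\le12h_B(S)$. ∎

**Proof of Lemma 7.** By (2),
$$
\mathbb E\nu_j=\sum_i\big(1-(1-P_{ij})^B\big)\ge(1-e^{-1})\sum_i\min\{1,BP_{ij}\}\ge(1-e^{-1})B/2 .
$$
Therefore
$$
\mathbb P(j\in U)\le e^{B/16}\,\mathbb Ee^{-\nu_j}\le\exp\{B/16-(1-e^{-1})^2B/2\}\le e^{-B/8}.
$$

(a) Call a group good if its index lies outside $J\cup W(g)$, and bad otherwise. Let $V$ be the set of coordinates lying in at least $B/32$ good groups. Then
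$$
\sum_{j\in V}|g_jv_j|\le\frac{32}B\sum_{i\text{ good}}\|g_{H_i}\|\,\|v_{H_i}\|\le\frac{64}{\sqrt B}\sum_{i\notin J}\|v_{H_i}\|\le64\Lambda_{J^c}(v).
$$
A coordinate outside $V\cup U$ lies in at least $B/32$ bad groups. Hence $\|g_{V^c}\|^2\le\Gamma_J(g)$, and Cauchy–Schwarz bounds the remaining coordinates.

(b) Since $\Sigma\preceq I_p$ and $|H_i|\le B$, the variable $\|g_{H_i}\|^2$ is stochastically dominated by $\chi_B^2$. Moreover,
$$
\mathbb E\big[\chi_B^2\,\mathbb 1\{\chi_B^2>4B\}\big]=B\,\mathbb P(\chi_{B+2}^2>4B)\le2Be^{-B/2}.
$$
The coordinates in $U$ thus contribute at most $|U|$, the groups in $J$ at most $32|J|$, and those in $W(g)$ at most $64pe^{-B/2}$.

(c) We use the following form of the theorem of Gordon (1988). Let $Z$ be an $n\times p$ standard Gaussian matrix. Let $\mathcal T$ be a set of unit vectors, with Gaussian width $w(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}\langle g_0,u\rangle$, where $g_0\sim N(0,I_p)$. With probability at least $1-e^{-x^2/2}$,
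$$
\inf_{u\in\mathcal T}\|Zu\|\ge\sqrt{n-1}-w(\mathcal T)-x .
$$
Write $X=Z\Sigma^{1/2}$. Let $\mathcal T$ consist of the unit vectors $\Sigma^{1/2}v$ with $\Lambda_{J^c}(v)\le\xi\|v\|$. Such $v$ satisfy $\|v\|\le\sqrt\kappa$, so (a) and (b) give
$$
w(\mathcal T)\le\sqrt\kappa\,(64\xi+\sqrt{\gamma_J})\le\sqrt n/8.
$$
With $x=\sqrt n/4$, the infimum is at least $\sqrt n/2$. ∎

**Proof of Lemma 8.** Each set with $h_B(S)\le N$ satisfies $|J(S)|\le2N$ with probability at least $1/2$. Also $U=\emptyset$ with probability at least $3/4$. Hence some realisation of the walks has $U=\emptyset$ and satisfies $|J(S)|\le2N$ for at least a quarter of these sets. Fix that realisation, and let $S$ be one of those sets.

Start with no group marked. While some $j\in S$ lies in at least $B/32$ unmarked groups, select it and mark all groups containing it. Only groups in $J(S)$ are marked, so at most $64N/B$ vertices are selected.

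Since $U=\emptyset$, at the end every $j\in S$ lies in at least $B/32$ marked groups. There are at most $2N$ marked groups, each of size at most $B$, so at most $64N$ vertices have this property. Thus the selected vertices determine a set of size at most $64N$ containing $S$. The number of possibilities for $S$ is at most
$$
(p+1)^{64N/B}\,2^{64N}\le e^{49N}.
$$
This proves the first claim.

For the second, note that every non-empty $S$ has $h_B(S)\ge B/2$, by (2). If $\lceil h_B(S)\rceil=N$, then
$$
\mathbb P\big(|J(S)|\ge52N\big)\le e^{(e-1)N-52N}\le e^{-50N}.
$$
A union bound gives total failure probability at most $\sum_{N\ge B/2}4e^{-N}\le7e^{-B/2}$. Finally, $52\lceil h_B(S)\rceil\le104h_B(S)$. ∎

**Proof of Lemma 9.** Part (a) is a chi-squared tail bound. Given $\varepsilon$, the variable $\|X_T^\top\varepsilon\|^2/\|\varepsilon\|^2$ is $\chi^2_{|T|}$. Hence $\|X_T^\top\varepsilon\|\ge\sigma\sqrt{np}/4$ with the stated probability.

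The singular values of a standard Gaussian $a\times a'$ matrix with $a\ge a'$ lie within $\sqrt{a'}+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Applied to $X_T^\top$, this gives (c). Applied to $X$ or its transpose, it gives $\|X\|_{\rm op}\le3\sqrt{\max(n,p)}$.

Under the hypothesis of (b), we then have $\|X^\top X\Delta\|\le\sigma\sqrt{np}/8$. Both assertions of (b) follow from $\rho=\varepsilon-X\Delta$. ∎

## 7 Conclusion

The number of walks is a statistical tuning parameter of the heat flow method. It enters the error as $rB+pe^{-\Theta(B)}$, much as the squared threshold enters the risk of soft thresholding. A logarithmic number of walks gives the minimax rate for supports of given size and leakage, while the exact kernel forfeits the sparse rate on every connected graph.

The results have limits. Our constants are not optimised, and the two exponents $B/8$ and $2B$ differ. The upper bounds need a well-conditioned design and $B\le M$. The lower bounds are for isotropic designs, and Theorems 2 and 4(a) concern the sum of the prediction and estimation errors. On graphs of degree below $\log p$, a longer flow is needed to reach spread $\log p$. Theorem 3 then describes the rate in terms of leakage, and we do not know whether the method is also minimax in terms of the cut.
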